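# A strongly convergent extragradient method and a sharp threshold for variational inequalities beyond quasimonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in a real Hilbert space whose operator may violate quasimonotonicity by a quadratic term. A number $\theta\ge 0$ measures the violation relative to the starting point, and quasimonotone operators have $\theta=0$. We propose a multistep extragradient method on expanding balls that uses no constants of the problem. Suppose that $\theta<1$, that the operator is Lipschitz continuous on bounded sets, and that a coercivity condition holds; the last is automatic if the feasible set is bounded or the dual problem is solvable. Then the method converges strongly to a solution, and it reaches residual $\varepsilon$ within $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ operator evaluations, independently of the dimension. The threshold is exact: for $\theta=1$ there is a problem on the unit ball of $\ell^2$ that has no solution.

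*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality; quasimonotone operator; extragradient method; strong convergence; Hilbert space.

## 1. Introduction

Variational inequalities give a common formulation of optimality conditions, complementarity problems and equilibrium models. Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $G:K\to H$. The variational inequality problem (VIP) asks for $q\in K$ with

$$\langle Gq,p-q\rangle\ge0\quad\forall\,p\in K. \tag{1.1}$$

The dual, or Minty, problem asks for $q\in K$ with

$$\langle Gp,p-q\rangle\ge0\quad\forall\,p\in K. \tag{1.2}$$

Write $Z$ and $Z_D$ for the two solution sets. For continuous $G$ one has $Z_D\subset Z$, with equality if $G$ is also pseudomonotone.

The standard analysis of Korpelevich's extragradient method [15] and its variants rests on the decrease of the distance to points of $Z_D$. Abass, Ofem and Aphane [1] combine a subgradient extragradient step with golden ratio averaging and a self-adaptive step size. They assume that

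- (A1) $Z_D\neq\emptyset$;
- (A2) $G$ is Lipschitz continuous on $H$;
- (A3) $G$ is sequentially weakly continuous on $K$;
- (A4) $G$ is quasimonotone on $H$.

Their main result, [1, Theorem 3.6], asserts weak convergence to a point of $Z_D$. The location of the limit is not correct as stated. In [1, Example 4.1], $Gx=x^2$ on $K=[-1,1]$ and $Z_D=\{-1\}$. If both starting points equal $1/2$ and the initial step size is at most $1$, all iterates remain in $(0,1/2]$. We therefore seek a limit in $Z$.

Liu and Yang [16] proved weak convergence of Tseng's method to a point of $Z$ under (A1)–(A4), provided that $G$ has finitely many zeros in $K\setminus Z_D$. Wang, Liu and Yang relaxed this finiteness condition [21] and treated uniformly continuous operators [22]. Their strong convergence results need a growth condition along the iterates. Other strongly convergent schemes appear in [2]. All these results keep (A1) and quasimonotonicity. Methods that dispense with quasimonotonicity usually keep (A1), as in [9, 23], or assume a weak Minty solution [10]. Some structure is needed, since the VIP on a Euclidean ball is PPAD-complete already for quadratic operators [3].

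Existence for quasimonotone operators on weakly compact convex sets is due to Aussel and Hadjisavvas [4]. Bai and Hadjisavvas [5] studied existence when quasimonotonicity holds up to an error $\mu\|x-y\|^2$. Every Lipschitz operator has that property for some $\mu$, so it does not ensure solvability on an infinite-dimensional ball. In this paper the quadratic error is weighted by the size of the operator and by the reciprocal of the distance to the starting point. The coefficient $\theta$ of this error (Definition 2.2) turns out to have an exact critical value. Our contributions are the following.

1. We replace (A4) by $\theta$-quasimonotonicity with $\theta<1$ and remove (A3). We require (A2) only on bounded subsets of $K$, and inequality (1.2) only for $p$ outside a bounded set. Under these assumptions a new method converges **strongly** to a point of $Z$ (Theorem 3.6). No condition is placed on the zeros of $G$.
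2. Under the same assumptions, residual $\varepsilon$ is reached within $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ evaluations of $G$ (Theorem 3.7). Up to the logarithms, this is the order known for the extragradient method under (A1) [9].
3. The condition $\theta<1$ cannot be weakened to $\theta\le1$, even for the existence of a solution (Example 4.2).
4. The assumptions admit an operator that is quasimonotone on no open set, has no Minty or weak Minty solution, and whose only solution repels the method of [1] (Example 4.1). They also cover quasimonotone problems on bounded sets after a moderately nonlinear change of variables (Theorem 5.1).

Several ingredients are classical. Approximating a proximal step by repeated projected steps goes back to Nemirovski [17]. The accepted iterates follow a regularization path in the sense of Browder [7]. Their distances from the starting point increase, as in Haugazeau-type methods [6]. Subproblems on balls are also central to trust-region methods [8]. The principle that the curvature of a small ball can absorb nonlinearity appears in the work of Polyak [18] and, for VIPs, of Ricceri [19].

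Section 2 contains definitions and elementary lemmas. Section 3 presents the method and its analysis. Examples are given in Section 4 and an application in Section 5.

## 2. Preliminaries

We write $P_E$ for the metric projection onto a closed convex set $E$, $N_K(x)$ for the normal cone of $K$ at $x$, and $B(c,r)$ for a closed ball. For $x\in K$ put $Ax=Gx+N_K(x)$. Then

$$\langle\xi,y-x\rangle\le\langle Gx,y-x\rangle\qquad(\xi\in Ax,\ y\in K). \tag{2.1}$$

We use the truncated residual

$$\rho(x)=\min\{1,\|x-P_K(x-Gx)\|\},$$

which vanishes exactly on $Z$.

**Lemma 2.1.** *For $x,y\in K$ and $\xi\in Ax$,*
$$\rho(x)\le\|\xi\|,\qquad |\rho(x)-\rho(y)|\le2\|x-y\|+\|Gx-Gy\|.$$

*Proof.* If $\xi=Gx+\nu$ with $\nu\in N_K(x)$, then $x=P_K(x+\nu)$. Both inequalities now follow from the nonexpansiveness of $P_K$. □

Recall that $G$ is *quasimonotone* on $K$ if, for all $x,y\in K$, at least one of $\langle Gx,y-x\rangle$ and $\langle Gy,x-y\rangle$ is nonpositive.

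**Definition 2.2.** Fix $a\in K$ and $\theta\ge0$. Let $Q(x,\xi;y)$ denote the inequality

$$\|x-a\|\,\langle\xi,y-x\rangle\le\frac\theta2\,\|\xi\|\,\|y-x\|^2. \tag{2.2}$$

We call $G$ *$\theta$-quasimonotone on $K$ relative to $a$* if, for all $x,y\in K$, $\xi\in Ax$ and $\zeta\in Ay$, at least one of $Q(x,\xi;y)$ and $Q(y,\zeta;x)$ holds.

Suppose that $x\ne a$ and $\xi\neq0$. For $\theta=0$, (2.2) excludes $y$ from an open half-space. For $\theta>0$, it excludes $y$ only from the open ball of radius $\|x-a\|/\theta$ that lies in this half-space and touches its boundary at $x$.

The next lemma gives sufficient conditions in terms of $G$ alone.

**Lemma 2.3.** (i) *If $G$ is quasimonotone on $K$, it is $0$-quasimonotone relative to every $a\in K$.*

(ii) *Let $K=B(c,r)$ with $r>0$, and let $\gamma\ge0$. Suppose that, for all $x,y\in K$,*

$$\langle Gx,y-x\rangle\le\frac\gamma2\|Gx\|\|x-y\|^2\quad\text{or}\quad\langle Gy,x-y\rangle\le\frac\gamma2\|Gy\|\|x-y\|^2. \tag{2.3}$$

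*If $a\in K$ and $\theta:=\gamma(r+\|a-c\|)\le1$, then $G$ is $\theta$-quasimonotone relative to $a$.*

(iii) *Property (2.3) is preserved when $G$ is multiplied by a nonnegative function. It holds if, for all $x,y\in K$,*

$$\langle Gx-Gy,x-y\rangle\ge-\frac\gamma2(\|Gx\|+\|Gy\|)\|x-y\|^2. \tag{2.4}$$

*Proof.* Part (i) follows from (2.1).

For (ii), assume the first alternative in (2.3), and let $\xi=Gx+\nu$ with $\nu\in N_K(x)$. Since $K$ is a ball and $\gamma r\le1$,
$$\langle\nu,y-x\rangle\le-\frac{\|\nu\|}{2r}\|x-y\|^2\le-\frac\gamma2\|\nu\|\|x-y\|^2.$$
As $\|Gx\|-\|\nu\|\le\|\xi\|$, we obtain $\langle\xi,y-x\rangle\le\frac\gamma2\|\xi\|\|x-y\|^2$. Now use $\|x-a\|\le r+\|a-c\|$.

The first claim of (iii) holds by homogeneity. If both inequalities in (2.3) fail, adding them contradicts (2.4). □

For $s>0$ put $K_s=K\cap B(a,s)$. Projection onto $K_s$ reduces to projection onto $K$ and a scalar equation.

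**Lemma 2.4.** *Let $z\in H$ and $u=P_{K_s}z$. Then $u=P_K(tz+(1-t)a)$ for some $t\in(0,1]$. Moreover,*
$$z-u=\nu+\lambda(u-a),$$
*where $\nu\in N_K(u)$, $\lambda\ge0$, and $\lambda=0$ unless $\|u-a\|=s$.*

*Proof.* Translate so that $a=0$. If $\|P_Kz\|\le s$, take $t=1$. Otherwise, continuity and $P_K0=0$ give $t\in(0,1)$ with $\|P_K(tz)\|=s$. For $u'=P_K(tz)$ we have
$$z-u'=t^{-1}(tz-u')+(t^{-1}-1)u'.$$
This is a decomposition of the stated form. It shows that $z-u'\in N_{K_s}(u')$, so $u'=u$. □

## 3. Main Result

The starting point $a\in K$ is fixed throughout this section.

**Assumption 3.1.**

- (B1) There are $q\in K$ and $R_0\ge0$ such that $\langle Gx,x-q\rangle\ge0$ for all $x\in K$ with $\|x-a\|>R_0$.
- (B2) $G$ is Lipschitz continuous on bounded subsets of $K$.
- (B3) $G$ is $\theta$-quasimonotone on $K$ relative to $a$, for some $\theta\in[0,1)$.

Condition (B1) holds if $K$ is bounded or $Z_D\ne\emptyset$. By Lemma 2.3(i), conditions (A1), (A2) and (A4) imply Assumption 3.1 for every $a\in K$. The algorithm uses neither $q$, $R_0$, $\theta$ nor a Lipschitz constant.

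**Algorithm 3.2.** *Multistep extragradient method on expanding balls.*

**Initialization:** If $\rho(a)=0$, stop, since $a\in Z$. Otherwise set $x_1=a$, $\delta_1=1/4$, $\tau_1=\rho(a)$ and $k=1$.

**Step 1:** Put
$$h_k=\delta_k^2\tau_k,\qquad s_k=\|x_k-a\|+h_k,\qquad m=\lceil3\log_2(1/h_k)\rceil,\qquad n=1+m\lceil1/h_k\rceil.$$

**Step 2:** Set $y_0=x_k$. For $j=1,\dots,n$, start from $u_0=y_{j-1}$ and compute
$$u_i=P_{K_{s_k}}(y_{j-1}-\delta_kGu_{i-1})\qquad(i=1,\dots,m),$$
$$y_j=u_m,\qquad w_j=\frac{y_{j-1}-y_j}{\delta_k}+Gu_m-Gu_{m-1}.$$

**Step 3:** Apply the first rule whose condition holds.

- *Acceptance.* If $\|w_n\|<\delta_k\rho(y_n)^2$, set $(x_{k+1},\delta_{k+1},\tau_{k+1})=(y_n,\delta_k,\rho(y_n))$.
- *Refinement.* If $\tau_k>\rho(x_k)^2$ and $\min_{1\le j\le n}\rho(y_j)<\tau_k/2$, set $(x_{k+1},\delta_{k+1},\tau_{k+1})=(x_k,\delta_k,\tau_k/2)$.
- *Restart.* Otherwise, set $(x_{k+1},\delta_{k+1},\tau_{k+1})=(a,\delta_k/2,\rho(a))$.

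Increase $k$ by one and go to Step 1.

With $m=2$, Step 2 would be the extragradient method on $K_{s_k}$. By Lemma 2.4, each projection first averages its argument with $a$. This adaptive average takes the place of the golden ratio average in [1].

### 3.1. Convergence analysis

We suppose that Assumption 3.1 holds and that $\rho(a)>0$. In the lemmas and proofs we translate the problem so that $a=0$. Put
$$\kappa=1-\theta,\qquad R=\max\{R_0,3\|q-a\|\},\qquad D=R+1.$$
Let $L$ be a Lipschitz constant of $G$ on $K_D$, and set

$$C=\frac{8\sqrt D}{\kappa},\qquad\delta_*=\frac{\kappa}{500(L+2)C^2}. \tag{3.1}$$

The acceptance test is strict, so accepted points have positive residual. By induction on $k$,

$$0<\tfrac12\rho(x_k)^2<\tau_k\le\rho(x_k)\le1,\qquad 0<h_k\le\tfrac1{16}. \tag{3.2}$$

Lemma 2.4, applied to the projection that defines $y_j$, gives

$$w_j=\xi_j+\lambda_jy_j,\qquad\xi_j\in Ay_j,\quad\lambda_j\ge0,\quad\lambda_j=0\ \text{ unless }\|y_j\|=s_k. \tag{3.3}$$

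The first lemma describes accepted points. It is valid for every step size that the algorithm uses.

**Lemma 3.3.** *Let $x=y_n$ be accepted in an iteration with step size $\delta$ and radius $s$, and put $\xi=\xi_n$. Then:*

(i) *$\|x\|=s\le R$.*

(ii) *If $y\in K$, $d=\|x-y\|$ and $Q(x,\xi;y)$ holds, then*

$$\kappa d^2\le\|y\|^2-\|x\|^2+4\delta\rho(x)\|x\|\,d, \tag{3.4}$$

*and hence*

$$d\le\frac{4\delta\rho(x)\|x\|}{\kappa}+\sqrt{\frac{\max\{\|y\|^2-\|x\|^2,0\}}{\kappa}}. \tag{3.5}$$

*Proof.* The acceptance test and Lemma 2.1 give
$$\|\xi+\lambda_nx\|<\delta\rho(x)\|\xi\|\le\|\xi\|/4.$$
Thus $\xi\neq0$ and $\lambda_n>0$, so $\|x\|=s$. For nonzero vectors $u,v$ one has $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$. Taking $u=\xi$ and $v=-\lambda_nx$ yields

$$\Big\|\frac{\xi}{\|\xi\|}+\frac xs\Big\|\le2\delta\rho(x)\le\frac12. \tag{3.6}$$

If $s>R_0$, then (B1), (2.1) and (3.6) give
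$$0\le\Big\langle\frac\xi{\|\xi\|},x-q\Big\rangle\le-s+\|q\|+\frac12(s+\|q\|).$$
Hence $s\le3\|q\|$, which proves (i).

If $Q(x,\xi;y)$ holds, then (3.6) gives
$$\frac\theta2d^2\ge s\Big\langle\frac\xi{\|\xi\|},y-x\Big\rangle\ge\langle x,x-y\rangle-2\delta\rho(x)sd.$$
Since $2\langle x,x-y\rangle=\|x\|^2-\|y\|^2+d^2$, this is (3.4). Solving the quadratic inequality gives (3.5). □

In particular $s_k\le D$ for every $k$, so $G$ is evaluated only on $K_D$.

In the next two lemmas we fix an iteration $k$ with $\delta_k\le\delta_*$ and omit the index $k$ from $x_k,\delta_k,\tau_k,h_k,s_k$. Put
$$\Delta=C\sqrt{sh},\qquad\eta=2sh^3.$$
Note that $\eta\le h\Delta$, because $2\sqrt s\,h^{3/2}\le C$.

**Lemma 3.4.** *For $1\le j\le n$ the following hold.*

(i) *$\|y_j+\delta w_j-y_{j-1}\|\le\eta$.*

(ii) *Suppose that $\rho(y_j)\ge\tau/2$ and $\|y_j-x\|\le3\Delta$. If $z\in K_s$ satisfies $\|y_j-z\|\le3\Delta$ and $Q(y_j,\xi_j;z)$, then*

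$$(1+h)\|y_j-z\|\le\|y_{j-1}-z\|+\eta. \tag{3.7}$$

*Proof.* (i) We have $\delta L\le1/2$ and $\|u_{i+1}-u_i\|\le\delta L\|u_i-u_{i-1}\|$. Since $u_0,u_1\in K_s$,
$$\|y_j+\delta w_j-y_{j-1}\|=\delta\|Gu_m-Gu_{m-1}\|\le2^{-m}\cdot2s\le\eta.$$

(ii) Put $t=\|y_j\|$ and $d=\|y_j-z\|$. We first show that $t\ge s/2$. If $t<s$, then $w_j=\xi_j$ by (3.3). Lemma 2.1 and part (i) then give
$$\delta\tau/2\le\delta\|w_j\|\le2s+\eta\le3s,$$
so $h\le6\delta s$. As $\delta\le1/(1000C^2)$ and $C\ge 8$, it follows that
$$t\ge\|x\|-3\Delta=s-h-3C\sqrt{sh}\ge s\big(1-6\delta-3C\sqrt{6\delta}\big)\ge s/2.$$

Next, $Q(y_j,\xi_j;z)$ says that
$$2\langle\xi_j,y_j-z\rangle\ge-\theta\|\xi_j\|d^2/t.$$
Either $\lambda_j=0$ or $t=s\ge\|z\|$. In both cases,
$$2\lambda_j\langle y_j,y_j-z\rangle=\lambda_j(t^2-\|z\|^2+d^2)\ge\lambda_jd^2.$$
By (3.3), $\lambda_jt\ge\|\xi_j\|-\|w_j\|$. Adding the last two displays therefore gives
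$$2\langle w_j,y_j-z\rangle\ge\big(\kappa\|\xi_j\|-\|w_j\|\big)\frac{d^2}t.$$
Expanding the norm and completing the square in $\delta\|w_j\|$, we obtain

$$\begin{aligned}\|y_j+\delta w_j-z\|^2&\ge d^2+\frac{\kappa\delta\|\xi_j\|d^2}{t}-\frac{\delta\|w_j\|d^2}{t}+\delta^2\|w_j\|^2\\&\ge d^2\Big(1+\frac{\kappa\delta\|\xi_j\|}t-\frac{d^2}{4t^2}\Big).\end{aligned}\tag{3.8}$$

We know that $\|\xi_j\|\ge\tau/2$, $s/2\le t\le s$ and $d\le3\Delta$. Together with $\delta\le\kappa/(36C^2)$, these bounds give
$$\frac{\kappa\delta\|\xi_j\|}t\ge\frac{\kappa h}{2\delta s},\qquad\frac{d^2}{4t^2}\le\frac{9C^2h}s\le\frac{\kappa h}{4\delta s}.$$
Since $\delta\le\kappa/(12D)$, the bracket in (3.8) is at least $1+3h\ge(1+h)^2$. Taking square roots and applying (i) proves (3.7). □

The usual argument would now apply (3.7) with $z$ a Minty solution. No such point is available, so we apply it to pairs of iterates.

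**Lemma 3.5.** *An iteration with $\delta_k\le\delta_*$ does not end in a restart.*

*Proof.* Suppose that the condition for refinement fails. We show that the acceptance test is passed. First, for $1\le j\le n$,

$$\|y_j-x\|\le3\Delta\ \Longrightarrow\ \rho(y_j)\ge\tau/2. \tag{3.9}$$

This is immediate if $\min_j\rho(y_j)\ge\tau/2$. Otherwise $\tau\le\rho(x)^2$, so $\Delta\le C\delta\sqrt D\,\rho(x)$. For $\|y_j-x\|\le3\Delta$, Lemma 2.1, (3.1) and (3.2) then give
$$\rho(y_j)\ge\rho(x)-3(L+2)\Delta\ge\rho(x)/2\ge\tau/2.$$

*Claim 1: $\|y_j-x\|\le\Delta$ for $0\le j\le n$.*

If $x=0$, then $s=h\le\Delta$ and the claim is clear. Otherwise $x$ was accepted after the most recent restart, if any, and hence with the current step size $\delta$. Let $\xi\in Ax$ be the vector from Lemma 3.3.

By (3.2), $\delta\rho(x)\le\sqrt{2h}$. Also $\|x\|\le\sqrt{Ds}$ and $s^2-\|x\|^2\le2sh$. Thus (3.5) shows that

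$$y\in K_s\ \text{ and }\ Q(x,\xi;y)\quad\Longrightarrow\quad\|y-x\|\le\frac{5\sqrt{2D}}\kappa\sqrt{sh}\le\Delta. \tag{3.10}$$

Suppose that the claim fails, and let $j\ge1$ be the first index with $d:=\|y_j-x\|>\Delta$. By (3.10), $Q(x,\xi;y_j)$ fails. This has two consequences. By (B3), $Q(y_j,\xi_j;x)$ holds. By (2.1),
$$\langle Gx,y_j-x\rangle\ge\langle\xi,y_j-x\rangle>0.$$
Since $w_j-Gy_j\in N_{K_s}(y_j)$ and $x\in K_s$, we get
$$\langle w_j,y_j-x\rangle\ge\langle Gy_j,y_j-x\rangle\ge-Ld^2.$$
Lemma 3.4(i) and $\|y_{j-1}-x\|\le\Delta$ now yield
$$(\Delta+\eta)d\ge\langle y_j+\delta w_j-x,y_j-x\rangle\ge(1-\delta L)d^2\ge d^2/2.$$
Hence $d\le2(\Delta+\eta)\le3\Delta$. By (3.9), Lemma 3.4(ii) applies with $z=x$. It gives
$$(1+h)d\le\Delta+\eta\le(1+h)\Delta,$$
which contradicts $d>\Delta$.

*Claim 2: the diameters $\omega_j=\operatorname{diam}\{y_j,\dots,y_n\}$ satisfy $(1+h)\omega_j\le\omega_{j-1}+\eta$ for $1\le j\le n$.*

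Choose $i,l\in\{j,\dots,n\}$ with $\|y_i-y_l\|=\omega_j$. By (B3), after exchanging $i$ and $l$ if necessary, $Q(y_i,\xi_i;y_l)$ holds. Claim 1 and (3.9) verify the remaining hypotheses of Lemma 3.4(ii). Therefore
$$(1+h)\omega_j\le\|y_{i-1}-y_l\|+\eta\le\omega_{j-1}+\eta,$$
as claimed.

To finish, note that $\omega_0\le2s$ and $(1+h)^{n-1}\ge2^m\ge h^{-3}$. Iterating Claim 2 gives $\omega_{n-1}\le2sh^3+\eta/h$. Hence
$$\delta\|w_n\|\le\omega_{n-1}+\eta\le2sh^2+4sh^3\le3Dh^2.$$
Using $h=\delta^2\tau$, the bound $12D\delta^2<1$ and (3.9), we conclude that
$$\|w_n\|\le3D\delta^3\tau^2<\delta\tau^2/4\le\delta\rho(y_n)^2.\qquad\square$$

**Theorem 3.6.** *Let Assumption 3.1 hold and let $a\notin Z$. Then the sequence $\{x_k\}$ generated by Algorithm 3.2 converges strongly to a point $x^*\in Z$. Moreover,*

$$(1-\theta)\|x^*-p\|^2\le\|p-a\|^2-\|x^*-a\|^2\qquad\forall\,p\in Z_D. \tag{3.11}$$

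*In particular, if $Z=Z_D$, then $x^*=P_Za$.*

*Proof.* Each restart halves the step size, so Lemma 3.5 allows only finitely many restarts. Let $\delta$ be the final step size. By (3.2), every run of consecutive refinements is finite. Hence infinitely many points $p_1,p_2,\dots$ are accepted with step size $\delta$. A tail of $\{x_k\}$ consists of these points in order, each repeated finitely often.

Lemma 3.3(i) and (3.2) give
$$\|p_i\|+\tfrac12\delta^2\rho(p_i)^2\le\|p_{i+1}\|\le R.$$
Thus $\{\|p_i\|\}$ converges and $\rho(p_i)\to0$.

For any $i$ and $l$, (B3) lets us apply (3.5) to $p_i$ and $p_l$ in at least one order. Consequently,
$$\|p_i-p_l\|\le\frac{4\delta R}\kappa\max\{\rho(p_i),\rho(p_l)\}+\sqrt{\frac{\big|\|p_i\|^2-\|p_l\|^2\big|}\kappa}.$$
So $\{p_i\}$ is a Cauchy sequence. Its limit $x^*$ lies in $K$, and $\rho(x^*)=0$ by continuity. Therefore $x_k\to x^*\in Z$.

Let $p\in Z_D$. By (1.2) and (2.1), $Q(p_i,\xi;p)$ holds for every $\xi\in Ap_i$. Passing to the limit in (3.4) gives (3.11). If $Z=Z_D$, then (3.11) shows that $x^*$ is the point of $Z$ nearest to $a$. □

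In the next theorem, an *operation* is one evaluation of $G$ or one exact projection onto $K$ or onto a set $K_s$.

**Theorem 3.7.** *Let Assumption 3.1 hold and let $0<\varepsilon<\rho(a)$. Then Algorithm 3.2 computes a point $y\in K$ with $\|y-P_K(y-Gy)\|\le\varepsilon$ within*
$$O\Big(\frac{D}{\delta_*^4\,\varepsilon^2}\log^2\frac1{\delta_*\varepsilon}\Big)$$
*operations. The implied constant is absolute, and $1/\delta_*=32000\,(L+2)D/(1-\theta)^3$.*

*Proof.* Consider the iterations up to and including the first one in which some $y_j$ has $\rho(y_j)\le\varepsilon$. Such an iteration exists by Theorem 3.6. Since $\varepsilon<1$, that $y_j$ has the required property.

In all these iterations $\tau_k>\varepsilon$. Indeed, an earlier acceptance or restart sets $\tau$ equal to a residual larger than $\varepsilon$. An earlier refinement sets it to $\tau_k/2>\min_j\rho(y_j)>\varepsilon$. By Lemma 3.5, $\delta_k>\delta_*/2$. Hence
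$$h_k>\delta_k^2\varepsilon>\bar h:=\delta_*^2\varepsilon/4.$$

Divide these iterations into blocks, each ending with an acceptance, a restart or the last iteration. Iteration $k$ costs $O(h_k^{-1}\log^2(1/h_k))$ operations. Within a block, $h_k$ is halved from one iteration to the next. So a block costs $O(\bar h^{-1}\log^2(1/\bar h))$ operations.

While the step size equals $\delta$, each acceptance increases $\|x_k\|$ by more than $\delta^2\varepsilon$. By Lemma 3.3(i), there are at most
$$R/(\delta^2\varepsilon)+1\le D/(\delta^2\varepsilon)$$
blocks with this step size. Summing over the dyadic values $\delta>\delta_*/2$ gives at most $4D/(3\bar h)$ blocks, and the bound follows. □

## 4. Examples

The first example shows that Assumption 3.1 covers problems outside the scope of [1].

**Example 4.1.** Let $K$ be the closed unit disc in $\mathbb R^2$, and let $J$ be the rotation by $\pi/2$. Put
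$$Fx=Jx-\tfrac18\|x\|^2x,\qquad Gx=\|x\|^4Fx.$$
For $x,y\in K$,
$$\begin{aligned}\langle Fx-Fy,x-y\rangle&=-\tfrac1{16}\Big[(\|x\|^2+\|y\|^2)\|x-y\|^2+(\|x\|^2-\|y\|^2)^2\Big]\\&\ge-\tfrac3{16}(\|x\|^2+\|y\|^2)\|x-y\|^2.\end{aligned}$$
Since $\|Fx\|\ge\|x\|\ge\|x\|^2$, the operator $F$ satisfies (2.4) with $\gamma=3/8$. By Lemma 2.3, $G$ satisfies Assumption 3.1 with $\theta=3/4$ for every $a\in K$.

The only zero of $G$ is $0$, and $G$ has a nonzero tangential component on the unit circle. Hence $Z=\{0\}$, and Algorithm 3.2 converges to $0$ from every starting point.

On the other hand, $\langle Gx,x\rangle=-\|x\|^8/8$ and $\|Gx\|^2\le2\|x\|^{10}$. Thus $Z_D=\emptyset$, and the weak Minty inequality $\langle Gx,x\rangle\ge-\mu\|Gx\|^2$ fails near $0$ for every $\mu\ge0$.

Let $x\ne0$, and let $v\ne0$ be orthogonal to $Fx$. Since $\langle F'(x)v,v\rangle<0$, the function $t\mapsto\langle G(x+tv),v\rangle$ changes from positive to negative at $t=0$. So $G$ is not quasimonotone on any nonempty open set.

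Finally, consider Algorithm 3.2 of [1], in its own notation, with any positive bounded step sizes. Near $0$ its projections are inactive, and it reads
$$z_{k+1}=z_k-\frac{\beta-1}\beta\,\delta_kG(z_k-\delta_kGz_k).$$
Uniformly for bounded $\delta$,
$$\langle G(z-\delta Gz),z\rangle=-\|z\|^8/8+O(\|z\|^{10}).$$
Hence $\|z_{k+1}\|>\|z_k\|$ whenever $z_k$ is small and nonzero. That method therefore cannot converge to the solution unless some $z_k$ equals it exactly.

The second example shows that the threshold in (B3) is exact. It modifies Kakutani's fixed-point-free map [14].

**Example 4.2.** Let $K$ be the closed unit ball of $\ell^2$ and let $a=0$. Let $S$ be the right shift and $e=(1,0,0,\dots)$. Put
$$Fx=Sx+\tfrac14(1-\|x\|^2)e,\qquad G=-F.$$
*Then* (B1) *and* (B2) *hold, $G$ is $1$-quasimonotone relative to $a$, and $Z=\emptyset$.*

Conditions (B1) and (B2) are clear. The shift is an isometry whose range is orthogonal to $e$. Hence $Fx\ne0$ and $\|x\|\le\|Fx\|\le1$ on $K$. A solution would thus be a unit vector with $Sx=\lambda x$ for some $\lambda\geq 0$. As $S$ has no eigenvectors, $Z=\emptyset$.

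We next show that, for all $x,y\in K$,

$$\min\{\langle Fx,x-y\rangle,\langle Fy,y-x\rangle\}\le\tfrac12\|x-y\|^2. \tag{4.1}$$

Suppose that (4.1) fails. By symmetry we may assume that $t:=(\|x\|^2-\|y\|^2)/2\ge0$. Put $p=x-y$ and $g=p-Sp$. Then
$$\langle Fx,Sp\rangle=\langle x,p\rangle=t+\tfrac12\|p\|^2,\qquad\langle Fy,Sp\rangle=\langle y,p\rangle=t-\tfrac12\|p\|^2.$$
The failure of (4.1) therefore means that
$$t+\langle Fx,g\rangle>0>t+\langle Fy,g\rangle.$$
The second inequality gives $t\le\|g\|$. Subtracting the two expressions and using $\langle Sp,g\rangle=-\|g\|^2/2$, we get
$$0<\langle Fx-Fy,g\rangle=\big\langle Sp-\tfrac t2e,g\big\rangle\le-\tfrac12\|g\|^2+\tfrac t2\|g\|\le0.$$
This contradiction proves (4.1).

Now suppose that $\langle Fx,x-y\rangle\le\frac12\|x-y\|^2$. Every $\xi\in Ax$ has the form $-Fx+\lambda x$, where $\lambda\ge0$ and $\lambda=0$ unless $\|x\|=1$. Hence
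$$\langle\xi,y-x\rangle\le\tfrac12(1-\lambda)\|x-y\|^2,\qquad(1-\lambda)\|x\|\le\|Fx\|-\lambda\|x\|\le\|\xi\|.$$
These two inequalities give $Q(x,\xi;y)$ with $\theta=1$.

By Lemma 2.3 and Theorem 3.6, a Lipschitz operator satisfying (2.3) on a ball of radius $r$ has a solvable VIP whenever $\gamma r<1$. The constant $1$ in this simpler criterion cannot be increased either.

**Example 4.3.** Let $H=\mathbb R\times\ell^2$, $\mu>0$ and $\gamma=r=\sqrt{1+\mu^2}$. On $K=B(0,r)$ define
$$G(t,w)=-\big(1,\ Sw+b(w)e\big),\qquad b(w)=\mu\max\{\mu-\|w\|,0\}.$$
This operator is $\gamma$-Lipschitz and $\|G(t,w)\|\ge1$, so (2.4) holds.

A solution $(t,w)$ must lie on the sphere of radius $r$ and be a positive multiple of $-G(t,w)$. Then $t>0$ and $w=t(Sw+b(w)e)$, so
$$w=b(w)\,(t,t^2,t^3,\dots).$$
If $b(w)=0$, then $w=0$, which contradicts $b(0)>0$. Thus $b(w)>0$. This forces $\|w\|<\mu$ and, since $w\in\ell^2$, also $t<1$. So $\|(t,w)\|<r$, a contradiction. Hence $Z=\emptyset$, although $\gamma r=1+\mu^2$ is arbitrarily close to $1$.

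## 5. Application to Hidden Quasimonotone Problems

Some nonmonotone problems arise from monotone ones by a nonlinear parametrization. The methods in [11, 20] exploit this structure through access to the parametrization. On a bounded set, and for moderate nonlinearity, Algorithm 3.2 needs only the composite operator, and the underlying operator may be merely quasimonotone. Our assumptions on the change of variables are of the kind used for hidden convexity in [12]. For background on VIPs and their reformulations, see [13].

**Theorem 5.1.** *Let $a\in K\subset B(a,R_0)$. Let $\Phi$ be an $H$-valued map that is Fréchet differentiable near $K$, with $\Phi(K)$ convex and $\Phi'$ $\ell$-Lipschitz on $K$. Suppose that $\Phi'(x)$ is invertible for each $x\in K$ and that, for some $c>0$,*
$$\|\Phi'(x)^{-1}\|\le1/c,\qquad\|\Phi x-\Phi y\|\ge c\|x-y\|\qquad(x,y\in K).$$
*Let $M$ be quasimonotone on $\Phi(K)$, let $\varphi:K\to[0,\infty)$, and suppose that*
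$$Gx=\varphi(x)\,\Phi'(x)^*M(\Phi x)$$
*is Lipschitz continuous on $K$. If $\ell R_0<c$, then Assumption 3.1 holds with $\theta=\ell R_0/c$. Thus either $a\in Z$, or Theorems 3.6 and 3.7 apply.*

*Proof.* Only (B3) needs proof. Let $x,y\in K$. By quasimonotonicity and symmetry, we may assume that $\langle M(\Phi x),\Phi y-\Phi x\rangle\le0$. Let $\xi=Gx+\nu$ with $\nu\in N_K(x)$, and write $\nu=\Phi'(x)^*\tilde\nu$.

For $t\in(0,1]$, choose $x_t\in K$ with $\Phi x_t=\Phi x+t(\Phi y-\Phi x)$. Then $\|x_t-x\|=O(t)$, and Taylor's formula gives
$$0\ge\langle\nu,x_t-x\rangle=t\langle\tilde\nu,\Phi y-\Phi x\rangle+O(t^2).$$
Hence $\langle\tilde\nu,\Phi y-\Phi x\rangle\le0$.

The vector $\tilde\xi=\varphi(x)M(\Phi x)+\tilde\nu$ therefore satisfies $\langle\tilde\xi,\Phi y-\Phi x\rangle\le0$. Also $\xi=\Phi'(x)^*\tilde\xi$, so $\|\tilde\xi\|\le\|\xi\|/c$. A second use of Taylor's formula yields
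$$\langle\xi,y-x\rangle\le\langle\tilde\xi,\Phi y-\Phi x\rangle+\frac\ell2\|\tilde\xi\|\|y-x\|^2\le\frac\ell{2c}\|\xi\|\|y-x\|^2.$$
Since $\|x-a\|\le R_0$, the inequality $Q(x,\xi;y)$ follows. □

## 6. Conclusion

For operators that are Lipschitz continuous on bounded sets and satisfy the coercivity condition (B1), quasimonotonicity can be relaxed to $\theta$-quasimonotonicity with any $\theta<1$. One algorithm then converges strongly to a solution, with a dimension-free complexity bound. It needs neither weak continuity nor a Minty solution. At $\theta=1$, solutions may fail to exist in infinite dimensions.

The method differs from that of [1]: it uses inner iterations and projections onto intersections of $K$ with balls. Its constants have not been optimized, and we make no claim about its practical speed. The linear rate for strongly pseudomonotone operators in [1, Theorem 3.7] is not addressed here.
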